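# Learning Not to Update: A Square-Root Threshold for Scheduling Service Updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A service hosted at the edge may age so well that no update is worth its bandwidth. We determine the regret of learning this from user feedback, for policies whose regret over $T$ time-slots is $O(T^\beta)$ uniformly over all instances. The answer has a phase transition in the cost $c_m$ of updating a version of age $m$. If $c_m$ grows like $m^\gamma$ with $\gamma\le1/2$, the optimal regret is $T^{1-\beta}$ up to logarithmic factors. If $1/2<\gamma<1$, it is of order $(\log T)^{\gamma/(2\gamma-1)}$, and we find the exact constant. If $c_m$ grows like $\sqrt{m\log m}$, it is a power of $T$ whose exponent, which we also find, depends on the variance of the feedback.

**Keywords:** edge computing, multi-arm bandits, scheduling, phase transition

## 1. Introduction

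Some services hosted at the edge, such as a mature codec library or an offline dictionary, lose very little as they age. The bandwidth spent on an update can then exceed everything the update gives back, and the best schedule is to stop updating. An operator who sees only noisy user feedback does not know in advance whether a service is of this kind.

Narayana, Ravikanti, Deshpande and Moharir [1] model the scheduling of updates as a bandit problem. The reward is an unknown decreasing function of the age of the installed version, and an update at age $m$ has a known increasing cost $c_m$. They require an update at least once every $M$ time-slots and give a regret bound of order $M\log T/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest sub-optimality gap. This limit forbids the schedule just described, and raising $M$ to $T$ makes the bound vacuous. Their lower bound excludes the case in which the longest permitted period is optimal.

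We remove the limit and ask: *what does it cost to learn that one should never update?* To rule out policies that simply never update, we require regret $O(T^\beta)$ uniformly over all instances. Let $\sigma^2$ be the variance of the feedback on a very old version. On each fixed instance where never updating is optimal with a margin (Definition 3), the best possible regret is as follows.

| Update cost | Optimal regret |
|---|---|
| $c_m\sim Am^\gamma$, $0\le\gamma\le\frac12$ | $T^{1-\beta}$, up to logarithmic factors |
| $c_m\sim A\sqrt{m\log m}$ | $T^{\lambda(1-\beta)+o(1)}$, where $\lambda=\frac{\sqrt{\kappa^2+4}-\kappa}{2}$ and $\kappa=\frac{A^2}{\sigma^2}$ |
| $c_m\sim Am^\gamma$, $\frac12<\gamma<1$ | $\Gamma_\gamma A\left(\frac{2\sigma^2(1-\beta)\log T}{A^2}\right)^{\gamma/(2\gamma-1)}$ to leading order, with $\Gamma_\gamma$ explicit |

The threshold has a simple source. Updating every $m$ slots is worthwhile only if the first $m$ slots of a version yield an extra reward of $c_m$. One pass through these ages measures that reward to within about $\sqrt m$. One pass is also free, since the last version is never replaced.

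### 1.1 *Related Work*

Closest to [1] are bandit problems in which a long period reveals the outcome of all shorter ones: security updates [2], controlled restarts [3] and block replacement [4]. The periods there come from a finite set or a bounded interval, and [2, 3] obtain logarithmic regret for finite sets. Never restarting is one of finitely many options in [3], but each task still ends by itself. The works [5, 6] learn refresh schedules under time-varying age costs and give worst-case guarantees.

Classical instance-dependent bounds are multiples of $\log T$ [7, 8]. A super-logarithmic lower bound for rarely switching policies in Markovian bandits appears in [9]. The trade-off between $T^\beta$ and $T^{1-\beta}$ in our first regime has the form of Lattimore's Pareto frontier [10], although here it holds at a fixed instance. We know of no earlier counterpart to the threshold or to the other two regimes.

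Our policy uses phased elimination [11], and plays the longest surviving period of a group as in [2]. It also uses KL confidence bounds [12] with a confidence level in the style of MOSS [13]. The lower bounds combine standard changes of measure with a majorization argument.

## 2. Setting

### 2.1 *System Model*

We use the model of [1] with no limit on the time between updates. The age is $a(t)=1$ if an update is requested in slot $t$, and $a(t)=a(t-1)+1$ otherwise. An update in slot $t$ costs $c_{a(t-1)}$. Given the past, the reward in slot $t$ is Bernoulli with mean $\mu_{a(t)}$. Utility is reward minus cost. An *instance* is an unknown sequence $1\ge\mu_1\ge\mu_2\ge\dots\ge0$, with limit $\mu_\infty$.

**Assumption 1.** *The costs are known, positive and non-decreasing, and $c_m/m$ is non-increasing. For some $A>0$, one of the following holds:*

- *slow case: $c_m\sim Am^\gamma$ with $0\le\gamma\le1/2$;*
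- *critical case: $c_m\sim A\sqrt{m\log m}$, and we set $\gamma=1/2$;*
- *fast case: $c_m\sim Am^\gamma$ with $1/2<\gamma<1$.*

A *round* of length $\ell$ is a maximal run of slots with ages $1,\dots,\ell$. Every round but the last is *paid*, meaning that it is followed by an update of cost $c_\ell$.

### 2.2 *Performance Metric*

Let $S_m=\mu_1+\dots+\mu_m$. Period $m$ has score $g_m=(S_m-c_m)/m$, and never updating has score $g_\infty=\mu_\infty$. Since $g_m\to g_\infty$, the best score $g^*$ is attained. Let $i^*\in\{1,2,\dots,\infty\}$ be the smallest optimal period. The *genie* updates with period $i^*$.

**Definition 1** (Utility Regret). *$\Re(\mu,T)$ is the expected utility of the genie in slots $1,\dots,T$ minus that of the policy.*

### 2.3 *Initial Conditions*

The service is installed in slot 1 at cost $c_0=0$. A policy knows $T$ and may randomize. Its decision in each slot may depend on all earlier rewards, including those of the current round.

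### 2.4 *Goal*

Fix $\beta$ with $\max\{\gamma,1/2\}<\beta<1$.

**Definition 2** (Robust Policy). *A policy is $\beta$-robust if, for some $\zeta$, we have $\Re(\mu,T)\le\zeta T^\beta$ for all $\mu$ and $T$.*

This is the uniform version of the condition used in the lower bound of [1]. We seek the smallest regret that a $\beta$-robust policy can have when $i^*=\infty$.

## 3. Main Results and Discussion

This section states the results. They are proved in Section 4.

### 3.1 *When Never Updating Is Optimal*

Write $p=\mu_\infty$, $\sigma^2=p(1-p)$ and $F_m=S_m-mp$. Then $i^*=\infty$ exactly when $F_m<c_m$ for all $m\ge1$.

**Definition 3** (Quiet Instance). *An instance is quiet if $0<p<1$ and, for some $\rho>0$, we have $F_m\le(1-\rho)c_m$ for all $m$. In the critical and fast cases we also require $F_m=o(c_m)$.*

For example, if $\gamma>0$, $0<p<1$ and $\sum_a(\mu_a-p)<\infty$, then the instance is quiet if and only if $i^*=\infty$.

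In the critical case, let $\kappa=A^2/\sigma^2$, and let $\lambda\in(0,1)$ solve $\lambda^2+\kappa\lambda=1$. In the fast case, let $\alpha=2-2\gamma\in(0,1)$ and define

$$b_k=\max_{x\ge0}\,(x^\alpha-kx)=(1-\alpha)\Big(\frac\alpha k\Big)^{\frac{\alpha}{1-\alpha}},\qquad d_k=b_k-b_{k+1},$$

$$\Gamma_\gamma=\sum_{k\ge1}d_k^{\,\gamma},\qquad m_0=\Big(\frac{2\sigma^2(1-\beta)\log T}{A^2}\Big)^{\frac1{1-\alpha}}.$$

The maximum defining $b_k$ is attained at $x_k=(\alpha/k)^{1/(1-\alpha)}$. The sequence $d_k$ is decreasing and $O(k^{-1/(2\gamma-1)})$, so $\Gamma_\gamma$ is finite. For instance, $\Gamma_{3/4}=\sum_k(4k(k+1))^{-3/4}\approx0.711$.

### 3.2 *Our Policy: Learn-and-Hold*

The policy alternates between learning the scores of short periods and *holding*, that is, trying to keep one version for good. It maintains a lower confidence bound $\theta$ on $g^*$, an upper confidence bound $M$ on $i^*$, and a set $\mathcal A$ of active periods. A hold ends if the rewards *drift* below $\theta$, or if there is *doubt* that $\theta$ is as good as some finite period.

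Let $B_k$ be the set of integers in $(2^{k-1},2^k]$, let $\mathrm{kl}$ be the Bernoulli KL-divergence, and set

$$n_0=\lceil\log T\rceil,\qquad Q=n_0^2,\qquad s=T^{\beta-1}/Q,\qquad j_1=\lfloor\log_2\log\log T\rfloor,$$

$$w(n)=\sqrt{2\log T/n},\qquad w_j=2^{1-j/2},\qquad L_m=\max\{0,\,-\log(s\sqrt m)\}.$$

For the finitely many $T$ below $\exp(e^2)$, the policy never updates.

**Algorithm 1: Learn-and-Hold (LH), with parameter $\eta>0$.**

Initialise $\theta=0$, $M=\infty$ and $\mathcal A=\emptyset$. Run epochs $j=0,1,\dots$ until slot $T$.

1. **Admit.** Add $\{m\in B_j:m\le M\}$ to $\mathcal A$. If $\mathcal A$ is empty, never update again.

2. **Learn.** For each $k\le j$ with $\mathcal A\cap B_k\neq\emptyset$, play $n_02^{j-k}$ rounds of length $\max(\mathcal A\cap B_k)$. For $m\in\mathcal A\cap B_k$, let $X_m$ be the average reward at ages at most $m$ in these rounds, and let $\hat g_m=X_m-c_m/m$. Then:
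   - Set $U_{2^j}=\max_{m\in\mathcal A}\hat g_m+w_j$ and $\theta\leftarrow\max\{\theta,U_{2^j}-2w_j\}$.
   - If $2^j\in\mathcal A$ and $X_{2^j}+w_j<\theta$, set $M\leftarrow2^j$.
   - Remove from $\mathcal A$ every $m$ with $\hat g_m+w_j<\theta$.
   - If $j<j_1$ or $M\le2^j$, go to the next epoch.

3. **Probe** (only in the fast case, and only if $j=j_1$). Set
$$H=(1+\eta)\,\frac{2\theta(1-\theta)(1-\beta)\log T}{A^2},\qquad \ell_k=\lfloor H^{1/(1-\alpha)}d_k\rfloor.$$
Play one round of length $\ell_k$ for each $k$ with $\ell_k\ge1$.

4. **Hold.** Start a round. After each age $a$, let $Z_a$ be the average reward of this round, set $\theta\leftarrow\max\{\theta,Z_a-w(a)-c_a/a\}$, and apply two tests.
   - *Drift:* if $Z_a+w(a)<\theta$, set $M\leftarrow\min\{M,a-1\}$ and end the round.
   - *Doubt at $m$:* if $a=Qm$ for an integer $m\ge2^j$ and $U_m>\theta+s$, end the round.

It remains to define $U_m$ for $m>2^j$. Let $N_m$ and $Y_m$ be the number and the average of the rewards at ages at most $m$ in Steps 3 and 4 of the current epoch. Then

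$$U_m=\max\{q\in[Y_m,1]:N_m\,\mathrm{kl}(Y_m,q)\le L_m\}-c_m/m.$$

**Theorem 1.** *LH is $\beta$-robust. On every fixed instance with $g^*>\mu_\infty$, its regret is $O(\log T)$.*

Thus no limit on the period is needed for logarithmic regret when updating is strictly worthwhile.

**Theorem 2.** *On every quiet instance, LH satisfies:*

*(a) $\Re(\mu,T)=O(T^{1-\beta}\log^7T)$ in the slow case;*

*(b) $\Re(\mu,T)\le T^{\lambda(1-\beta)+o(1)}$ in the critical case;*

*(c) $\limsup_T\Re(\mu,T)/(Am_0^\gamma)\le(1+\eta)^{\gamma/(2\gamma-1)}\,\Gamma_\gamma$ in the fast case.*

### 3.3 *Lower Bound on Utility Regret*

**Theorem 3.** *On every quiet instance, every $\beta$-robust policy satisfies:*

*(a) $\Re(\mu,T)=\Omega(T^{1-\beta})$ in the slow case;*

*(b) $\Re(\mu,T)\ge T^{\lambda(1-\beta)-o(1)}$ in the critical case;*

*(c) $\liminf_T\Re(\mu,T)/(Am_0^\gamma)\ge\Gamma_\gamma$ in the fast case.*

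In particular, no robust policy has logarithmic regret on any quiet instance, even a policy designed for that instance.

Since $\eta$ is arbitrary, $\Gamma_\gamma$ is the optimal constant. It is a series because each of the few longest rounds carries a fixed share of the regret. In [7, 8], by contrast, every explored action is repeated on the order of $\log T$ times. In the other two cases we determine the exponent of $T$, but not the lower-order factors.

## 4. Proofs

We use the identity

$$\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz\ \ge\ 2(x-y)^2\tag{1}$$

and two published inequalities.

- *Hoeffding* [14]. Let $Y$ be the average of $n$ independent $[0,1]$-valued variables, with $\mathrm EY=y$. Then $\mathrm P(Y\le x)\le e^{-n\,\mathrm{kl}(x,y)}$ for $x\le y$, and $\mathrm P(Y\ge x)\le e^{-n\,\mathrm{kl}(x,y)}$ for $x\ge y$.
- *Freedman* [15]. Let $\xi_i$ be the partial sums of finitely many independent centred variables in $[-1,1]$, with total variance at most $V$. Then $\mathrm P(\max_i\xi_i\ge x)\le e^{-x^2/(2V+2x)}$ for $x>0$.

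Let $W=\sum_{t\le T}\mu_{a(t)}-\sum_{\rm paid}c_\ell$, where the second sum runs over the lengths of the paid rounds. The expected utility is $\mathrm EW$.

**Lemma 1.** *(a) $S_m/m\ge g^*$ for every finite $m\le i^*$.*

*(b) Always $W\le Tg^*+c_T$. The genie has $W\ge Tg^*$, and has $W\le Tg^*+c_{i^*}$ if $i^*<\infty$.*

*(c) On a quiet instance, $\mathrm E\sum_{\rm paid}(c_\ell-F_\ell)\le\Re(\mu,T)\le\mathrm E\sum_{\rm paid}c_\ell$.*

*Proof.* Part (a) holds because $S_m/m$ is non-increasing. A paid round contributes $\ell g_\ell$ to $W$, and the last round contributes $S_\ell=\ell g_\ell+c_\ell$. With (a), this gives (b).

On a quiet instance the regret equals $\mathrm E[F_T-\sum_{\rm all}F_\ell+\sum_{\rm paid}c_\ell]$. Since $F$ is non-decreasing and subadditive, $F_{\rm last}\le F_T\le\sum_{\rm all}F_\ell$. This gives (c). ∎

### 4.1 *Proof of Theorem 1*

A completed Step 2 in epoch $j$ takes at least $n_02^{j-1}$ slots, so only epochs with $2^j\le T$ occur. Draw in advance an independent reward sequence for every round that these epochs could play. Then $X_m$ for $m\le2^j$ and $Z_a$ for $a\le T$ are defined in each epoch, whether or not the policy computes them.

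Let $G$ be the event that all of them satisfy

$$|X_m-S_m/m|\le w_j,\qquad |Z_a-S_a/a|\le w(a).$$

Each $X_m$ averages at least $n_02^{j-1}$ rewards, so each inequality fails with probability at most $2T^{-4}$. Hence $\mathrm P(G^c)\le T^{-2}$. Since $c_\ell\le c_1\ell$, the event $G^c$ contributes $o(1)$ to all the bounds below.

Let $\theta_j$ be the value of $\theta$ after Step 2 of epoch $j$.

**Lemma 2.** *On $G$, the following hold in every epoch $j$, with constants independent of $\mu$.*

*(a) $\theta\le g^*$ and $M\ge i^*$ throughout, and $\min\{i^*,2^j\}$ is active when Step 2 begins.*

*(b) $\theta_j\ge g^*-2w_j-c_{2^j}/2^j$. If $i^*\le2^j$, then $U_{2^j}\ge g^*$ and $\theta_j\ge g^*-2w_j$.*

*(c) The sum of $\ell(g^*-g_\ell)$ over the rounds scheduled in Step 2 is $O((2^{j/2}+c_{2^j})\log^3T)$.*

*Proof.* Every value assigned to $\theta$ is at most some score. The policy lowers $M$ to $m$ or $m-1$ only when $S_m/m<\theta\le g^*$, which forces $m>i^*$ by Lemma 1(a). The period $i^*$ is never removed, because $\hat g_{i^*}+w_j\ge g^*$. This proves (a). Part (b) follows from (a) and Lemma 1(a).

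For (c), let $e_j=w(2^j)+c_{2^j}/2^j$, so that $w_j\le e_j$ and $e_{j-1}\le2e_j$. We claim that every active $m$ has $g^*-g_m=O(e_j)$. If $j\le j_1$, this holds because $e_j\ge1$. If $j>j_1$, there are two cases.

- If $m$ survived epoch $j-1$, then $g_m\ge\theta_{j-1}-2w_{j-1}$.
- If $m\in B_j$, then $M\ge m$. So the hold of epoch $j-1$ took place and passed the drift test at age $m$, since doubt cannot arise before age $Q2^{j-1}>m$. Hence $g_m\ge\theta_{j-1}-2w(m)-c_m/m$.

In both cases the claim follows from (b). Step 2 schedules at most $(j+1)n_02^j$ slots, which gives (c). ∎

**Lemma 3.** *Conditionally on the history up to the end of Step 2 of epoch $j$, we have $\mathrm E(g_m-U_m)_+\le s$ for every $m>2^j$.*

*Proof.* Conditionally, $Y_m$ averages $N_m\ge m$ independent rewards. Its mean $y$ is a weighted average of values $S_\ell/\ell$ with $\ell\le m$, so $y\ge S_m/m$.

Let $x>0$. If $U_m<g_m-x$, then $Y_m<y-x$ and $N_m\mathrm{kl}(Y_m,y-x)>L_m$. By (1), this gives $N_m\mathrm{kl}(Y_m,y)>L_m+2mx^2$. By Hoeffding's inequality, the probability is at most $e^{-L_m-2mx^2}$. The integral over $x$ is at most $e^{-L_m}/\sqrt m\le s$. ∎

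*Proof of Theorem 1.* Define the *loss* of a round of length $\ell$ as $\ell g^*$ minus its contribution to $W$. By Lemma 1(b), the regret is at most $c_T$ plus the expected total loss. We work on $G$.

A round scheduled with length $\ell$ loses at most $\ell(g^*-g_\ell)$, even if the horizon cuts it short. By Lemma 2(c), Step 2 loses $O((\sqrt T+c_T)\log^4T)$ over all epochs. Step 3 lasts $(\log T)^{O(1)}$ slots and loses at most $1+c_1$ per slot.

Consider a hold of length $a+1$ in epoch $j$. It passed both tests at all ages up to $a$, and it loses at most $1+c_T+(ag^*-S_a)$. If $a\le i^*$, the last term is non-positive. Otherwise, let $\theta'$ be the value of $\theta$ after age $a$. The drift test gives

$$ag^*-S_a\le2a\,w(a)+a(g^*-\theta').$$

Put $m=\max\{i^*,2^j\}$. We have $\theta'\ge g^*-2w(m)$, by Lemma 2(b) if $i^*\le2^j$, and by the update of $\theta$ at age $i^*$ otherwise. There are two cases.

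- If $a<Qm$, then $a(g^*-\theta')\le2\sqrt{2QT\log T}$.
- If $a\ge Qm$, there was no doubt at $m$, so $g^*-\theta'\le s+(g^*-U_m)_+$. The last term is zero if $i^*\le2^j$, and has mean at most $s$ otherwise by Lemma 3.

There are $O(\log T)$ holds. Uniformly in $\mu$, the regret is therefore

$$O\big((\sqrt T+c_T)\log^4T+Ts\log T\big)=o(T^\beta).$$

Now fix $\mu$ with $g^*>\mu_\infty$. Choose a constant $j^*$ such that $m=2^{j^*}$ satisfies $m\ge i^*$ and $S_m/m+4w_{j^*}<g^*$. For large $T$ we have $j^*<j_1$. On $G$, Lemma 2(b) gives $M\le2^{j^*}$ by the end of epoch $j^*$, so Steps 3 and 4 never occur.

Only periods up to $2^{j^*}$ are admitted, and epoch $j\ge j^*$ removes those with $g^*-g_m>4w_j$. After a constant number of epochs, lasting $O(\log T)$ slots, only optimal periods remain. Lemma 1(b) completes the proof. ∎

### 4.2 *Proof of Theorem 2*

Fix a quiet instance. From here on, constants may depend on it. On $G$ we have $M=\infty$, so no hold ends by drift. Let $D_j=m$ if the hold of epoch $j$ ends by doubt at $m$. Let $D_j=0$ otherwise, including when that hold is never reached.

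We bound the total cost paid on $G$.

- Step 2 takes $O(\log T\,(\log\log T)^2)$ slots in epochs $0,\dots,j_1$.
- The hold of epoch $j$ costs at most $c_{QD_j}\le Qc_{D_j}$.
- For $j\ge j_1$, epoch $j+1$ occurs only if $D_j\ge2^j$. Since $\ell(g^*-g_\ell)\ge\rho c_\ell$, Lemma 2(c) bounds the cost of its Step 2.

Lemma 1(c) now gives

$$\Re(\mu,T)\le O\big(\log T\,(\log\log T)^2\big)+\mathrm E\Big[1_G\sum_kc_{\ell_k}\Big]+O(\log^3T)\sum_{j\ge j_1}\mathrm E\big[1_G(\sqrt{D_j}+c_{D_j})\big].\tag{2}$$

The middle term is present only in the fast case.

**Slow case.** In an epoch without probes, (1) and $L_m\le\log T$ give $U_m\le Z_m+w(m)-c_m/m$ for $m>2^j$. Also $U_{2^j}\le\theta_j+2w_j$. So $U_m\le\theta+2w(m)$ whenever $m$ is tested, and doubt requires $2w(m)>s$. Therefore

$$D_j\le8\log T/s^2.\tag{3}$$

Since $c_m=O(\sqrt m)$, substituting (3) in (2) proves part (a).

In the other two cases $c_m/\sqrt m\to\infty$. All $o(\cdot)$ terms below are as $T\to\infty$, uniformly over $m\ge2^{j_1}$. Note that $2^{j_1}\to\infty$.

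**Lemma 4.** *In the critical and fast cases, fix $\varepsilon\in(0,1/4)$ and let $T$ be large. On $G$, doubt at $m$ in epoch $j$ implies $m>2^j$ and*

$$(Y_m-p)_+\ge(1-\varepsilon)\frac{c_m}m-(1+\varepsilon)\sqrt{\frac{2\sigma^2L_m}{N_m}}.\tag{4}$$

*Proof.* At age $Qm$,

$$\theta\ge p-2w(Qm)-\frac{c_{Qm}}{Qm}=p-o(c_m/m).$$

Here we used that $c_{Qm}/(Qc_m)$ is $O(Q^{\gamma-1})$ in the fast case and $O(\sqrt{(\log Q)/Q})$ in the critical case. If $m=2^j$, then $U_m\le p-\rho c_m/m+4/\sqrt m<\theta$, so there is no doubt.

If $m>2^j$, doubt implies $U_m+c_m/m>q$, where $q=p+(1-\varepsilon)c_m/m$. Let $y=\max\{Y_m,p\}$. If $y\ge q$, then (4) holds. Otherwise $N_m\mathrm{kl}(y,q)\le L_m$. Since $[y,q]\subset[p,p+o(1)]$, the identity in (1) gives $\mathrm{kl}(y,q)\ge(q-y)^2/(2\sigma^2(1+\varepsilon)^2)$, and (4) follows. ∎

**Critical case.** For all $u,v\ge0$,

$$u^2-(\sqrt\kappa\,u-v)_+^2\le\lambda(u^2+v^2),\quad\text{with equality if }\sqrt\kappa\,u=(1+\lambda)v.\tag{5}$$

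To see this, put $z=(\sqrt\kappa u-v)_+$. By Cauchy–Schwarz, $\kappa u^2\le(z+v)^2\le(1+1/\lambda)(z^2+\lambda v^2)$. Then (5) follows from $\kappa=(1-\lambda)(1+1/\lambda)$.

There are no probes, so $N_m=m$ and (3) holds. Fix an epoch and let $\xi_i=iZ_i-S_i$. By (4) and $F_i=o(c_i)$, doubt at $i$ implies, on $G$,

$$(\xi_i)_+\ge(1-2\varepsilon)c_i-(1+\varepsilon)\sqrt{2\sigma^2iL_i}.$$

Cover $[2^{j_1},8\log T/s^2]$ by $O(\varepsilon^{-1}\log T)$ intervals $[m,(1+\varepsilon)m]$ with left endpoints in this range. For one such interval, define $u,v\ge0$ by $m=T^{2u^2}$ and $v^2=(1-\beta-u^2)_+$. Then $u^2+v^2\le1-\beta+o(1)$, and $L_i\le(v^2+o(1))\log T$ on the interval. Doubt in the interval therefore implies

$$\max_{i\le(1+\varepsilon)m}(\xi_i)_+\ge x:=(\sqrt\kappa\,u-v-C\varepsilon)_+\sqrt{2\sigma^2m\log T},$$

for a constant $C$.

We have $x\le A\sqrt{m\log m}=o(m)$. The total variance is at most $(1+2\varepsilon)\sigma^2m$, because $\mu_a\to p$. By Freedman's inequality, the event has probability at most $T^{-(\sqrt\kappa u-v)_+^2+O(\varepsilon)}$.

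On the interval, $\sqrt{D_j}+c_{D_j}\le T^{u^2+o(1)}$. By (5), each interval in each epoch contributes at most $T^{\lambda(1-\beta)+O(\varepsilon)}$ to (2). Since $\varepsilon$ is arbitrary, part (b) follows.

**Fast case.** We use two elementary identities. For a non-increasing summable sequence $z_i\ge0$ and $x>0$,

$$\sum_i\min\{z_i,x\}=\min_{k\ge1}\Big\{(k-1)x+\sum_{i\ge k}z_i\Big\}.\tag{6}$$

For $z\ge0$,

$$z^\gamma=\gamma(1-\gamma)\int_0^\infty\min\{z,x\}\,x^{\gamma-2}\,dx.\tag{7}$$

**Lemma 5.** *There are at most $H$ probes. In epoch $j_1$, we have $N_m\ge H(m^\alpha-1)$ and $\sum_k\min\{\ell_k,m\}^\gamma\le2Hm^{1-\gamma}$.*

*Proof.* By (6), $\sum_k\min\{d_k,x\}=\min_k\{(k-1)x+b_k\}$. This is at least $x^\alpha-x$ by the definition of $b_k$.

It is also at most $x^\alpha$. Indeed, take $k$ with $x_k\le x<x_{k-1}$, where $x_0=\infty$. The function $z^\alpha-(k-1)z$ increases on $[x_k,x]$ and is at least $b_k$ at $x_k$.

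Rescaling gives

$$Hx^\alpha-x\le\sum_k\min\{H^{1/(1-\alpha)}d_k,\,x\}\le Hx^\alpha.$$

The upper bound at $x=1$ shows that there are at most $H$ probes, and that rounding down removes at most $H$ slots in total. The lower bound at $x=m$ then gives $N_m=m+\sum_k\min\{\ell_k,m\}\ge H(m^\alpha-1)$. Finally, (7) gives

$$\sum_k\min\{\ell_k,m\}^\gamma\le\gamma(1-\gamma)H\int_0^\infty\min\{m,x\}^\alpha x^{\gamma-2}\,dx=2\gamma Hm^{1-\gamma}.\qquad∎$$

On $G$, Lemma 2 places $\theta_{j_1}$ in a deterministic interval shrinking to $p$. Condition on any history before Step 3 for which $\theta_{j_1}$ lies in this interval. Then $H=(1+\eta+o(1))m_0^{1-\alpha}$, which is of order $\log T=o(m_0^\gamma)$.

For every $\varepsilon>0$ there is $C_\varepsilon$ with $c_\ell\le(1+\varepsilon)A\ell^\gamma+C_\varepsilon$ and $F_\ell\le\varepsilon\ell^\gamma+C_\varepsilon$. As there are at most $H$ probes, they cost at most

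$$\big((1+\eta)^{\gamma/(2\gamma-1)}+o(1)\big)\,\Gamma_\gamma Am_0^\gamma.$$

The first term of (2) is $o(m_0^\gamma)$. It remains to show that the last term tends to zero.

In epoch $j_1$, Lemma 5 shows that the conditional mean $y_m$ of $Y_m$ satisfies

$$0\le y_m-p=\frac{F_m+\sum_kF_{\min\{\ell_k,m\}}}{N_m}\le\frac{F_m}m+\frac{2\varepsilon m^{1-\gamma}+C_\varepsilon}{m^\alpha-1}.$$

Since $\varepsilon$ is arbitrary, $y_m-p=o(c_m/m)$. Lemma 5 and $L_m\le(1-\beta+o(1))\log T$ also give

$$\frac{2\sigma^2L_m}{N_m}\le\frac{1+o(1)}{1+\eta}\Big(\frac{c_m}m\Big)^2.$$

Apply Lemma 4 with $\varepsilon$ small in terms of $\eta$. On $G$, doubt at $m$ implies $Y_m-y_m\ge\delta c_m/m$ for a constant $\delta>0$. Since $N_m\ge\max\{m,H(m^\alpha-1)\}$, Hoeffding's inequality bounds its probability by $\exp(-\delta'(\log T+m^{2\gamma-1}))$ for a constant $\delta'>0$. Multiplying by $m$ and summing gives $\mathrm E[1_GD_{j_1}]=O(T^{-\delta'})$.

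On $G$, a later hold occurs only if $D_{j_1}\ge1$. Put $m_1=(\log T)^{2/(2\gamma-1)}$. In such a hold, (4) shows that doubt at $m\ge m_1$ implies $Z_m-S_m/m\ge c_m/(2m)$. This has probability $e^{-\Omega(\log^2T)}$. Hence $\mathrm E[1_GD_j]=O(m_1T^{-\delta'})$ for all $j>j_1$.

Since $\sqrt{D_j}+c_{D_j}=O(D_j)$, the last term of (2) tends to zero. This proves part (c). ∎

### 4.3 *Proof of Theorem 3*

Fix a quiet instance and a $\beta$-robust policy. Let $T_m$ be the number of slots with age at most $m$. Then

$$T_m\le m+\sum_{\rm paid}\min\{\ell,m\}.\tag{8}$$

Assumption 1 gives $c_\ell\ge\min\{\ell,m\}\,c_m/m$. So by Lemma 1(c),

$$\Re(\mu,T)\ge\rho\,\frac{c_m}m\,\mathrm E(T_m-m)_+.\tag{9}$$

Given $m$ and $0\le h<1-p$, define the instance $\mu^h$ by $\mu^h_a=\max\{\mu_a,p+h\}$ for $a\le m$, and $\mu^h_a=\mu_a$ for $a>m$. It is non-increasing, and $\mu^0=\mu$. Let $\mathrm P_h$ denote probability under $\mu^h$.

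**Lemma 6.** *Let $0<\varepsilon<1$, $h=(1+\varepsilon)c_m/m<1-p$ and $n\le\varepsilon T/4$. For a constant $C_1$ independent of $m,n,\varepsilon,T$,*

$$\mathrm P_h(T_m\le n)\le C_1T^{\beta-1}\frac m{\varepsilon c_m}.$$

*Proof.* Under $\mu^h$ we have $g^*\ge p+\varepsilon c_m/m$. Applying Lemma 1(b) to the same path under $\mu$ gives $W\le Tp+c_T+hT_m$. So $Tg^*+c_T-W\ge\varepsilon Tc_m/(2m)$ whenever $T_m\le n$.

The left side is always non-negative, and its mean is at most $\zeta T^\beta+c_T=O(T^\beta)$. Markov's inequality gives the claim. ∎

**Lemma 7.** *Fix $0<\varepsilon<1$, and let $h,h'\ge0$ be small enough in terms of $\varepsilon$ and $p$. For an integer $n$, let $I=n(h-h')^2/(2\sigma^2)$, and let $B$ be $\{T_m\le n\}$ or its complement. For all $y>0$ and a constant $C_2=C_2(p)$,*

$$\mathrm P_{h'}(B)\le e^{(1+\varepsilon)I+y}\,\mathrm P_h(B)+C_2I/y^2.$$

*Proof.* Stop just before observing the $(n+1)$-st reward at an age at most $m$, or at the horizon if there is none. The event $B$ is then determined. Let $\Lambda$ be the log-likelihood ratio of $\mathrm P_{h'}$ to $\mathrm P_h$ for the stopped history. It has at most $n$ non-zero terms.

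Where the two means differ, both lie in $[p,p+\max\{h,h'\}]$ and they differ by at most $|h-h'|$. So each term is $O(|h-h'|)$ in absolute value. By (1), its conditional mean under $\mathrm P_{h'}$ is at most $(1+\varepsilon)I/n$.

Chebyshev's inequality for the martingale part of $\Lambda$ gives $\mathrm P_{h'}(\Lambda>(1+\varepsilon)I+y)\le C_2I/y^2$. On the complementary event, change the measure. ∎

**Slow case.** Take $\varepsilon=1/2$ and a large constant $K$. Choose $m$ with $c_m/m\sim KT^{\beta-1}$, and put

$$h=\frac{3c_m}{2m},\qquad n=m+\lceil(m/c_m)^2\rceil.$$

Since $c_m^2=O(m)$, we have $n=O(T^{2-2\beta})=o(T)$, and $nh^2$ is bounded independently of $K$.

Apply Lemma 7 with $h'=0$ and a constant $y$ for which $C_2I/y^2\le1/4$. Lemma 6 gives $\mathrm P_h(T_m\le n)=O(1/K)$. For large $K$ it follows that $\mathrm P_0(T_m>n)\ge1/2$. By (9), $\Re(\mu,T)\ge\rho m/(2c_m)=\Omega(T^{1-\beta})$, which is part (a).

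In the other two cases we always apply Lemma 7 with $I=O(\log T)$ and $y=(\log T)^{2/3}$. Then $e^y=T^{o(1)}$ and $I/y^2\to0$.

**Critical case.** Here the regret comes from a rare event, which we reach through an intermediate instance. Choose $u,v>0$ with $u^2+v^2=1-\beta$ and $\sqrt\kappa u=(1+\lambda)v$. For small $\varepsilon>0$, put

$$m=\lceil T^{2u^2}\rceil,\qquad n=\lceil(1+\varepsilon)m\rceil,\qquad h=(1+\varepsilon)\frac{c_m}m,\qquad h'=h-\frac{h}{(1+\varepsilon)^3(1+\lambda)}.$$

Then $n=o(T)$ and $nh^2/(2\sigma^2)\sim(1+\varepsilon)^3(1+\lambda)^2v^2\log T$. Lemma 6 gives $\mathrm P_h(T_m\le n)\le T^{-v^2+o(1)}$.

For the pair $h',h$ we have $I\sim(1+\varepsilon)^{-3}v^2\log T$, so Lemma 7 gives $\mathrm P_{h'}(T_m\le n)\to0$. For the pair $h',0$ we have $I=(\lambda^2v^2+O(\varepsilon))\log T$. Lemma 7, applied to $\{T_m>n\}$, then gives

$$\mathrm P_0(T_m>n)\ge T^{-\lambda^2v^2-O(\varepsilon)}.$$

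By (9) and the equality case of (5),

$$\Re(\mu,T)\ge\rho\varepsilon c_m\,\mathrm P_0(T_m>n)\ge T^{u^2-\lambda^2v^2-O(\varepsilon)}=T^{\lambda(1-\beta)-O(\varepsilon)}.$$

This proves part (b).

**Fast case.** Fix $x>0$ and $0<\varepsilon<1$, and put

$$m=\lceil xm_0\rceil,\qquad n=\lfloor(1+\varepsilon)^{-4}m_0x^\alpha\rfloor,\qquad h=(1+\varepsilon)c_m/m,\qquad h'=0.$$

Then $I\sim(1+\varepsilon)^{-2}(1-\beta)\log T$, and Lemma 6 gives $\mathrm P_h(T_m\le n)\le T^{\beta-1+o(1)}$. By Lemma 7, $\mathrm P_0(T_m\le n)\to0$. Hence, for every $\delta>0$,

$$\mathrm P_0\big(T_{\lceil xm_0\rceil}\ge(x^\alpha-\delta)m_0\big)\to1.\tag{10}$$

Let $z_1\ge z_2\ge\cdots$ be the lengths of the paid rounds divided by $m_0$, padded with zeros. By (8), $T_m\le km+m_0\sum_{i\ge k}z_i$ for every $k$.

Fix $K$, and apply (10) at $x_1,\dots,x_K$ with $\delta=b_{K+1}/2$. With probability tending to one,

$$\sum_{i\ge k}z_i\ \ge\ b_k-b_{K+1}=\sum_{i=k}^Kd_i\qquad\text{for all }k\le K.$$

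On this event, (6) gives $\sum_i\min\{z_i,x\}\ge\sum_{i\le K}\min\{d_i,x\}$ for all $x>0$. For $0<\tau<1$, define

$$\varphi_\tau(z)=\gamma(1-\gamma)\int_\tau^\infty\min\{z,x\}\,x^{\gamma-2}\,dx.$$

Integrating the last inequality gives $\sum_i\varphi_\tau(z_i)\ge\sum_{i\le K}\varphi_\tau(d_i)$. By (7), $\varphi_\tau(z)\uparrow z^\gamma$ as $\tau\downarrow0$. Also $\varphi_\tau(z)\le\tau^{\gamma-1}z$.

For large $T$ and all $\ell\ge1$,

$$c_\ell-F_\ell\ge(1-\tau)Am_0^\gamma\,\varphi_\tau(\ell/m_0).$$

For $\ell$ above a constant, this follows from $c_\ell-F_\ell\sim A\ell^\gamma$ and $\varphi_\tau(z)\le z^\gamma$. For each of the finitely many other $\ell$, the left side is positive and the right side is $O(m_0^{\gamma-1})\to0$.

Lemma 1(c) now yields

$$\liminf_{T\to\infty}\frac{\Re(\mu,T)}{Am_0^\gamma}\ge(1-\tau)\sum_{i\le K}\varphi_\tau(d_i).$$

Letting $\tau\to0$ and then $K\to\infty$ proves part (c). ∎

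## References

[1] Narayana, V.S.C.L.; Ravikanti, S.; Deshpande, H.; Moharir, S. Scheduling Service Updates: A Multi-arm Bandit Approach. *Computer Networks and Communications*, https://doi.org/10.37256/cnc.1120231686.

[2] Zheng, Z.; Shroff, N.B.; Mohapatra, P. When to Reset Your Keys: Optimal Timing of Security Updates via Learning. In Proceedings of AAAI, 2017. arXiv:1612.00108.

[3] Cayci, S.; Eryilmaz, A.; Srikant, R. Continuous-Time Multi-Armed Bandits with Controlled Restarts. arXiv:2007.00081, 2020.

[4] Ganesaraman, A.; Kulkarni, V. Data Driven Block Replacement Scheduling. arXiv:2607.15229, 2026.

[5] Tripathi, V.; Modiano, E. An Online Learning Approach to Optimizing Time-Varying Costs of AoI. arXiv:2105.13383, 2021.

[6] Kolobov, A.; Bubeck, S.; Zimmert, J. Online Learning for Active Cache Synchronization. In Proceedings of ICML, 2020. arXiv:2002.12014.

[7] Lai, T.L.; Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **1985**, *6*, 4–22.

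[8] Graves, T.L.; Lai, T.L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **1997**, *35*, 715–743.

[9] Hira, T.; Boone, V.; Ayesta, U.; Verloop, I.M. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

[10] Lattimore, T. The Pareto Regret Frontier for Bandits. *Adv. Neural Inf. Process. Syst.* **2015**, *28*.

[11] Auer, P.; Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.* **2010**, *61*, 55–65.

[12] Garivier, A.; Cappé, O. The KL-UCB Algorithm for Bounded Stochastic Bandits and Beyond. In Proceedings of COLT, 2011.

[13] Audibert, J.-Y.; Bubeck, S. Minimax policies for adversarial and stochastic bandits. In Proceedings of COLT, 2009.

[14] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.

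[15] Freedman, D.A. On tail probabilities for martingales. *Ann. Probab.* **1975**, *3*, 100–118.
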